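\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{tikz}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bh}{\mathbf{h}}

\begin{document}

\title{A Short Proof of the Sufficient List for Time-optimal Convexified Reeds-Shepp Paths on a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article revisits the minimum-time problem for a convexified Reeds--Shepp (CRS) vehicle on the unit sphere, with speed in $[-1,1]$ and turning rate in $[-U,U]$. For $U\geq1$, Li, Kumar, Darbha, and Zhou showed that an optimal path can always be found among 23 types with at most six segments. We give a short geometric proof of this theorem that quotes only Filippov's existence theorem and Pontryagin's Maximum Principle. The main step shows that a long bang-bang extremal makes the heading vector close a loop, on which both controls can be negated without moving the endpoint. No product of rotations is evaluated entry by entry, and no second-order variation is needed. The same step discards the six-segment type, in line with an earlier classification by Billig.
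\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{inimum-time} planning for a vehicle becomes a finite computation once a sufficient list is known, that is, a finite set of path types containing an optimal path for every target. The convexified Reeds--Shepp (CRS) vehicle on a sphere drives forward or backward at a speed of at most 1, and independently turns at a rate of at most $U$. Its kinematics also describe satellites with two reaction wheels and spherical rolling robots \cite{li}.

For $U\geq1$, Li, Kumar, Darbha, and Zhou \cite[Theorem~1]{li} obtained a sufficient list of 23 types for this vehicle. Their proof passes through nineteen lemmas, and its decisive path substitutions rest on explicit products of rotation matrices. In this paper, we obtain the substitutions from one fact: the costate of the Pontryagin Maximum Principle (PMP) is a fixed vector in space, seen from the moving vehicle. The resulting proof has five lemmas.

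The simplifications are the following:

1) One observation about a circle in a strip gives the finiteness of the number of switches, their order, and the angles of the interior turns, for all optimal paths at once.

2) A sub-path that reverses the costate is a rotation by $\pi$. This yields, with no calculation, the known substitutions for paths with great circular arcs.

3) A comparison of two angular rates shows that the heading closes a loop on a long bang-bang extremal. This replaces the longest calculation in \cite{li} and also removes the six-segment type.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} states the problem and PMP, and Section~\ref{sec:brief} derives the structure shared by all optimal paths. Sections~\ref{sec:eq}, \ref{sec:gt}, and \ref{sec:lt} treat three cases and lead to Theorem~\ref{thm}. Table~\ref{tab} collects the notation.

\begin{table}[h]
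\centering
\caption{Key symbols}
\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Description\\
\hline
$\bR$, $\bh$ & Configuration in $SO(3)$; heading $\bh=\bR e_2$\\
$u$, $v$, $\omega$ & Turning rate; speed; $\omega=(u,0,v)$\\
$U$, $r$ & Turning-rate bound; $r=1/\sqrt{1+U^2}$\\
$\lambda$, $p=(a,b,c)$ & Costate in the fixed frame; in the vehicle frame\\
$g$ & The constant $|\lambda|^2=a^2+b^2+c^2$\\
$C$, $G$, $T$, $|$ & Tight turn; great circular arc; turn in place; cusp\\
$\beta$ & The angle $\frac{\pi}{2}+\arcsin U^{-2}$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\subsection{Time-optimal Paths in a Plane}
The first sufficient lists are those of Dubins \cite{dubins}, for a car that moves forward, and of Reeds and Shepp \cite{rs}, for a car that can also reverse. Proofs by PMP followed in \cite{st} and \cite{bcl}. The convexified model comes from \cite{st}.

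\subsection{Time-optimal Paths on a Sphere and on $SO(3)$}
The spherical Dubins problem was studied in \cite{monroy,darbha}, and the spherical CRS problem in \cite{li}. We keep the path notation of \cite{li} and its division into the cases $g=1$, $g>1$, and $g<1$.

The other closest work is that of Billig \cite{billig}, who minimized the total angle in a product of rotations about two fixed axes. For the axes $r(U,0,\pm1)$ and equal costs, his relaxed problem is the spherical CRS problem. His pattern for the case $g>1$ has at most four factors, which is sharper than both \cite{li} and the present paper. His bounds use quaternion identities and second-order Campbell--Hausdorff expansions. The picture of the costate moving on circular arcs appears in \cite[Section~3]{billig}. The two substitutions in our Lemma~\ref{lem:half} are also known, from \cite[Section~4]{billig}, where they are traced to a rotation by $\pi$, and from \cite[Lemmas~8 and~10]{li}. We only shorten their derivation.

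The loop argument adapts an idea from sub-Riemannian geometry. There, curves in $SO(3)$ are projected to a sphere, and a geodesic stops being optimal after it meets a symmetric copy of itself \cite{br,bz,bs}. Our equation~\eqref{eq:long} is the counterpart of the precession equation of a free rigid body, which is used for sub-Riemannian geodesics in \cite{bs}. What we add is the comparison~\eqref{eq:compare}, which locates a loop for the CRS vehicle without integrating that equation.

\section{Problem Formulation}
\label{sec:problem}

\subsection{The spherical CRS problem}
Throughout, $U\geq1$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb{R}^3$, and let $\hat\omega$ be the matrix of $x\mapsto\omega\times x$. The columns of $\bR\in SO(3)$ are the position, the heading, and the lateral direction of the vehicle. Given $\bR_f\neq\mathbf{I}$, we minimize $t_f$ over measurable controls subject to
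\begin{gather}
\dot\bR=\bR\hat\omega,\quad \omega=(u,0,v),\quad |u|\leq U,\quad |v|\leq1,\label{eq:model}\\
\bR(0)=\mathbf{I},\qquad \bR(t_f)=\bR_f.\notag
\end{gather}
This is the problem of \cite{li}, where $u$ and $U$ are written $u_g$ and $U_{max}$. Controls that agree almost everywhere are identified.

Every $\bR_f$ is reachable, being a product of rotations about $e_1$ and $e_3$. The group is compact and the control set is compact and convex, so an optimal path exists by Filippov's theorem \cite[Ch.~10]{as}.

The \emph{displacement} of the sub-path on $[t_1,t_2]$ is $\bR(t_1)^{-1}\bR(t_2)$; it depends only on the control there. Replacing part of an optimal path by a part with the same duration and displacement gives another optimal path.

\subsection{Segments and path types}
A \emph{segment} is a maximal interval of constant control. A constant control $\omega$ applied for a time $\tau$ has displacement $\exp(\tau\hat\omega)$, the rotation about $\omega$ through the \emph{angle} $|\omega|\tau$. We name three kinds of segments:
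\begin{itemize}
\item $C$, a tight turn: $|u|=U$ and $|v|=1$, so that $|\omega|=1/r$ with $r=1/\sqrt{1+U^2}$;
\item $G$, a great circular arc: $u=0$ and $|v|=1$;
\item $T$, a turn in place: $|u|=U$ and $v=0$.
\end{itemize}
A switch between two $C$ segments is an \emph{inflection}, written $CC$, if only $u$ changes. It is a \emph{cusp}, written $C|C$, if only $v$ changes. A subscript prescribes the angle of a segment. A \emph{middle} segment is one that is neither first nor last, and the \emph{symmetric form} of a type is the same word read backward. Finally,
\begin{equation}
\beta:=\frac{\pi}{2}+\arcsin\frac{1}{U^2}=\frac{\pi}{2}+\arctan\frac{1}{\sqrt{U^4-1}},
\end{equation}
with $\beta=\pi$ when $U=1$.

\subsection{Applying PMP}
For the left-invariant problem \eqref{eq:model}, PMP takes the following form \cite[Chs.~12 and~18]{as}. For each optimal path there are constants $\lambda\in\mathbb{R}^3\setminus\{0\}$ and $H\geq0$ such that the costate $p(t)=(a,b,c):=\bR(t)^{-1}\lambda$ satisfies, almost everywhere,
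\begin{equation}
\label{eq:max}
p\cdot\omega=ua+vc=U|a|+|c|=H.
\end{equation}
In particular, $g:=|p|^2$ is constant and $\dot p=p\times\omega$, that is,
\begin{equation}
\label{eq:adj}
\dot a=vb,\qquad \dot b=uc-va,\qquad \dot c=-ub.
\end{equation}

If $H=0$, then $a\equiv c\equiv0$ and $b\neq0$, so \eqref{eq:adj} gives $u=v=0$, contrary to $\bR_f\neq\mathbf{I}$. We therefore scale $\lambda$ so that $H=1$. The point $(a,c)$ then moves on the rhombus $U|a|+|c|=1$, and
\begin{equation}
\label{eq:sign}
u=U\sgn a\ \text{ if }a\neq0,\qquad v=\sgn c\ \text{ if }c\neq0.
\end{equation}

We will use two facts about every optimal path.

(F1) \emph{No interval of constant control has an angle $\phi>\pi$.} Otherwise, the rotation through $\phi-2\pi$ about the same axis would give the same displacement in less time.

(F2) \emph{The controls $u$ and $v$ never jump at the same instant.} Indeed, $a$ and $c$ are continuous and have no common zero, so by \eqref{eq:sign} one of the controls is constant near any given time.

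\section{Brief Analysis of the Optimal Paths}
\label{sec:brief}
In this section, we describe the structure of an arbitrary optimal path with a fixed costate.

\begin{lem}
\label{lem:strip}
Suppose that the control is constant on $[t_1,t_2]$, where $t_1<t_2$, with $|u|=U$ and $|v|=1$, and that $ac=0$ at both ends. Then $a=0$ at one end and $c=0$ at the other, $g\geq1$, and the angle of the interval is
\begin{equation}
\label{eq:psi}
\psi=\arcsin\frac{Ur}{\rho}+\arcsin\frac{r}{U\rho},\qquad \rho:=\sqrt{g-r^2}.
\end{equation}
On all such intervals, $|b(t)|$ is the same function of the time separating $t$ from the end at which $a=0$.
\end{lem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.45,font=\footnotesize]
\fill[gray!15] (-0.9,-1.25) rectangle (0.35,1.25);
\draw (-0.9,-1.25)--(-0.9,1.25) node[above]{$a=0$};
\draw (0.35,-1.25)--(0.35,1.25) node[above]{$c=0$};
\draw[dashed] (0,0) circle (1.1);
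\draw[very thick] (71.4:1.1) arc (71.4:144.9:1.1);
\draw[very thick] (-71.4:1.1) arc (-71.4:-144.9:1.1);
\draw (71.4:1.1)--(0,0)--(144.9:1.1);
\draw[dotted] (-0.9,0)--(0.35,0);
\fill (0,0) circle (0.025);
\node at (108:0.35){$\psi$};
\node[below] at (-0.45,0){$Ur$};
\node[below] at (0.18,0){$\frac{r}{U}$};
\draw[->] (1.5,-0.3)--(1.5,0.3) node[above]{$b$};
\end{tikzpicture}
\caption{The costate during a tight turn, in the plane $p\cdot\omega=1$}
\label{fig}
\end{figure}

\begin{proof}
The costate rotates about $\omega$ at the rate $1/r$ in the plane $p\cdot\omega=1$. It follows the circle with center $r^2\omega$ and radius $\rho$, and by (F1) it covers at most a semicircle. By \eqref{eq:max}, it stays in the strip $ua\geq0$, $vc\geq0$ of that plane (Fig.~\ref{fig}). The center is strictly inside the strip. Its distances to the boundary lines $a=0$ and $c=0$ are
\[
\sqrt{1-r^2}=Ur\qquad\text{and}\qquad\sqrt{U^{-2}-r^2}=r/U.
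\]

An arc of at most a semicircle with both ends on one boundary line bulges away from the center, and so leaves the strip. Hence the costate meets each line only once, and it crosses the strip from one line to the other. This requires $\rho\geq Ur$, that is, $g\geq1$, and the crossing subtends the angle \eqref{eq:psi}. All crossing arcs are images of one another under sign changes of $a$, $b$, and $c$, which gives the last claim.
\end{proof}

The angle \eqref{eq:psi} is strictly decreasing in $g$, and $\rho=Ur$ at $g=1$. Thus
\begin{equation}
\label{eq:range}
\psi=\beta\ \text{ if }g=1,\qquad 0<\psi<\beta\ \text{ if }g>1.
\end{equation}

\begin{defn}
A \emph{$u$-joint} is an inflection or a $G$ segment. A \emph{$v$-joint} is a cusp or a $T$ segment.
\end{defn}
By \eqref{eq:sign}, $a=0$ at a $u$-joint and $c=0$ at a $v$-joint.

\begin{lem}
\label{lem:structure}
An optimal path consists of finitely many $C$, $G$, and $T$ segments, with $C$ segments and joints occurring in turn. Furthermore:

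(i) a $G$ segment requires $g=1$, and a $T$ segment requires $g=U^{-2}$;

(ii) a middle $C$ segment requires $g\geq1$ and has the angle $\psi$;

(iii) $u$-joints and $v$-joints alternate.
\end{lem}
\begin{proof}
On each component of the open set $\{t\in(0,t_f):ac\neq0\}$, the control is that of a single tight turn, by \eqref{eq:sign}. By Lemma~\ref{lem:strip}, each component that ends at neither $0$ nor $t_f$ has the same length $r\psi>0$. So there are finitely many components. The remaining times form finitely many points and intervals, and on each of these intervals $(a,c)$ rests at a vertex of the rhombus.

If $a\equiv0$ on such an interval, then $v=c=\pm1$, and \eqref{eq:adj} gives first $b=0$ and then $u=0$. This is a $G$ segment, and $g=1$. If $c\equiv0$, then $u=1/a=\pm U$, and \eqref{eq:adj} gives first $b=0$ and then $v=0$. This is a $T$ segment, and $g=U^{-2}$.

Two segments of these last kinds cannot be adjacent, since the vertex determines the control. Two adjacent $C$ segments meet at an inflection or a cusp, by (F2). Hence $C$ segments and joints occur in turn. Each middle $C$ segment lies between two joints, so Lemma~\ref{lem:strip} applies to it and gives (ii) and (iii).
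\end{proof}

It remains to bound the number of joints, which we do separately for $g=1$, $g>1$, and $g<1$. In the lists below, each type is understood to include its symmetric form.

\section{Optimal Paths for $g=1$}
\label{sec:eq}
We state two key results, deduce the list for this case, and then prove them.

\begin{lem}
\label{lem:T}
An optimal path with a $T$ segment has no other joint.
\end{lem}

\begin{lem}
\label{lem:half}
If an optimal path has $g=1$ and at least two $u$-joints, then another optimal path has fewer $u$-joints.
\end{lem}

\begin{prop}
\label{prop:eq}
Suppose that a path has the fewest $u$-joints among all optimal paths to $\bR_f$, and that $g=1$. Then its type is one of

$C$,\; $G$,\; $T$,\; $CC$,\; $GC$,\; $C|C$,\; $TC$,

$CC_\beta|C$,\; $CGC$,\; $C|C_\beta G$,\; $CTC$,

$C|C_\beta C_\beta|C$,\; $CGC_\beta|C$,\; $C|C_\beta GC_\beta|C$.
\end{prop}
\begin{proof}
If the path has a $T$ segment, its word is a subword of $CTC$, by Lemma~\ref{lem:T}. Otherwise, all its $v$-joints are cusps. It has at most one $u$-joint by Lemma~\ref{lem:half}, and the joints alternate. Its word is therefore a block of consecutive segments of $C|CC|C$ or $C|CGC|C$. The middle $C$ segments have the angle $\beta$, by \eqref{eq:range}.
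\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
If there is another joint, then a middle $C$ segment adjoins the $T$ segment, with the same value of $u$ by (F2). Lemma~\ref{lem:structure} gives $U^{-2}=g\geq1$. Hence $U=g=1$, and this $C$ segment has the angle $\beta=\pi$. Negating its control therefore preserves its displacement. In the new optimal path, both $u$ and $v$ jump where it meets the $T$ segment, contradicting (F2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
By Lemmas~\ref{lem:structure} and~\ref{lem:T}, the sub-path $P$ between two successive $u$-joints has the type $C_\beta|C_\beta$. Let its controls be $(u,v)$ followed by $(u,-v)$, and let $\bW$ be its displacement. At both ends of $P$ we have $a=0$ and $|c|=1$, so $b=0$ because $g=1$. Thus $p=ve_3$ at the start of $P$ and $p=-ve_3$ at its end. Since $\bR p$ is constant,
\[
\bW e_3=-e_3.
\]
This permits two substitutions, neither of which changes the travel time.

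(a) We have $\bW\exp(-\sigma v\hat e_3)=\exp(\sigma v\hat e_3)\bW$ for all $\sigma$. So a $G$ segment of speed $-v$ just after $P$ can be exchanged for one of speed $v$ just before $P$.

(b) A rotation that reverses a nonzero vector has the angle $\pi$, so $\bW=\bW^{-1}$. The controls $(-u,v)$ followed by $(-u,-v)$ have the displacement $\bW^{-1}$. So the sign of $u$ on $P$ can be chosen freely.

If the second joint is a $G$ segment, move it in front of $P$ by (a). There it merges with, or takes the place of, the first joint. Now $P$ either ends the path or is followed by a $C$ segment of speed $-v$. In the latter case, use (b) to give $P$ the turning rate of that segment. The second joint has disappeared, and no joint has been added.
\end{proof}

\section{Optimal Paths for $g>1$}
\label{sec:gt}
Here Lemma~\ref{lem:structure} allows only $C$ segments, and the middle ones have a common angle $\mu:=\psi\in(0,\beta)$. One key result is enough.

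\begin{lem}
\label{lem:loop}
An optimal path with $g>1$ has at most three middle segments.
\end{lem}

\begin{prop}
\label{prop:gt}
The type of an optimal path with $g>1$ is one of

$C$,\; $CC$,\; $C|C$,\; $CC_\mu|C$,

$C|C_\mu C_\mu|C$,\; $CC_\mu|C_\mu C$,\; $C|C_\mu C_\mu|C_\mu C$,

\noindent where $0<\mu<\beta$.
\end{prop}
\begin{proof}
These are the words of at most five $C$ segments in which cusps and inflections alternate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Suppose that there are four consecutive middle segments. Each lasts $\tau=r\mu$, and we shift time so that they fill $[-2\tau,2\tau]$. Since $a^2+c^2\leq(U|a|+|c|)^2=1<g$, the function $b$ never vanishes. The joints alternate, so the inflections in $[-2\tau,2\tau]$ lie symmetrically about $0$. By the last claim of Lemma~\ref{lem:strip}, $b$ is even on this interval.

\smallskip
\noindent\underline{Step 1: The heading closes a loop.}

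The heading $\bh=\bR e_2$ satisfies
\[
\lambda\cdot\bh=b,\qquad |\lambda\times\bh|^2=a^2+c^2>0,\qquad \bh\times\dot\bh=\bR\omega,
\]
where the last identity uses $\omega\perp e_2$. Take $\lambda$ as the polar axis of the unit sphere. Then $b$ determines the latitude of $\bh$. Its longitude $\varphi$, taken continuous with $\varphi(0)=0$, satisfies
\begin{equation}
\label{eq:long}
\dot\varphi=|\lambda|\,\frac{\lambda\cdot(\bh\times\dot\bh)}{|\lambda\times\bh|^2}=\frac{\sqrt g}{a^2+c^2},
\end{equation}
because $\lambda\cdot\bR\omega=p\cdot\omega=1$. As $a^2+c^2=g-b^2$ is even, $\varphi$ is odd.

Let $\theta$ be the polar angle of the point $(a,c)$. By \eqref{eq:max} and \eqref{eq:adj},
\begin{equation}
\label{eq:compare}
|\dot\theta|=\frac{|a\dot c-c\dot a|}{a^2+c^2}=\frac{|b|}{a^2+c^2}<\dot\varphi.
\end{equation}
On each middle segment, $(a,c)$ runs along an edge of the rhombus, and $\theta$ changes by $\pi/2$ in absolute value. Hence $\varphi(2\tau)>\pi$.

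On $[0,\tau]$, the heading rotates about a fixed axis perpendicular to it, so it traces a great circular arc of length $\mu<\pi$. Such an arc cannot leave a plane through the origin and return to it. Applied to the plane spanned by $\lambda$ and $\bh(0)$, this gives $\varphi(\tau)<\pi$.

Consequently, $\varphi(\pm s)=\pm\pi$ for some $s\in(\tau,2\tau)$. Since also $b(-s)=b(s)$, we conclude that $\bh(-s)=\bh(s)$.

\smallskip
\noindent\underline{Step 2: Both controls can be negated on the loop.}

By Step 1, the displacement $\bW$ over $[-s,s]$ fixes $e_2$. It therefore commutes with the rotation $\bJ$ by $\pi$ about $e_2$. Every admissible control satisfies $\bJ\omega=-\omega$, so negating the control on $[-s,s]$ gives the displacement $\bJ\bW\bJ^{-1}=\bW$. The modified path is thus optimal. But $s$ is interior to a $C$ segment of the original path, so both $u$ and $v$ now jump at $s$. This contradicts (F2).
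\end{proof}

\section{Optimal Paths for $g<1$}
\label{sec:lt}
This case needs no further lemma.

\begin{prop}
\label{prop:lt}
The type of an optimal path with $g<1$ is one of $C$,\; $T$,\; $C|C$,\; $TC$,\; $CTC$.
\end{prop}
\begin{proof}
A $u$-joint would give $g\geq c^2=1$, so there is none. Since the joints alternate, there is at most one $v$-joint.
\end{proof}

The three propositions combine into the main result.

\begin{thm}
\label{thm}
Let $U\geq1$. For every $\bR_f\in SO(3)$ other than $\mathbf{I}$, some time-optimal path to $\bR_f$ has one of the following types, or its symmetric form:
\begin{itemize}
\item \textbf{1--2 segments:} $C$,\; $G$,\; $T$,\; $CC$,\; $GC$,\; $C|C$,\; $TC$.
\item \textbf{3 segments:} $CC_\psi|C$,\; $CGC$,\; $C|C_\beta G$,\; $CTC$.
\item \textbf{4 segments:} $C|C_\psi C_\psi|C$,\; $CGC_\beta|C$,\; $CC_\mu|C_\mu C$.
\item \textbf{5 segments:} $C|C_\beta GC_\beta|C$,\; $C|C_\mu C_\mu|C_\mu C$.
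\end{itemize}
Here $\beta=\frac{\pi}{2}+\arcsin U^{-2}$, $0<\psi\leq\beta$, and $0<\mu<\beta$.
\end{thm}
\begin{proof}
Optimal paths exist, and each has finitely many joints by Lemma~\ref{lem:structure}. Choose one with the fewest $u$-joints, and fix a costate for it. According to the value of $g$, apply Proposition~\ref{prop:eq}, \ref{prop:gt}, or~\ref{prop:lt}.
\end{proof}

With symmetric forms counted, this list has 22 types. The list in \cite[Theorem~1]{li} consists of these, with the same angle constraints, together with $CC_\mu|C_\mu C_\mu|C_\mu C$. That theorem therefore follows.

\begin{rem}
The six-segment type is never optimal: a middle angle $\mu<\beta$ forces $g>1$, and Lemma~\ref{lem:loop} applies. The experiments in \cite{li} select this type for $0.017\%$ of the targets at $U=1$. A possible explanation, which we have not checked, is a numerical tie near $\mu=0$, where the type degenerates to $CC$.
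\end{rem}

\section{Conclusion}
This paper gives a short proof of the sufficient list for the spherical CRS problem with $U\geq1$. The motion of the costate across a strip fixes the order of the switches and the middle angles. A rotation by $\pi$ and a loop of the heading then bound the number of segments by five. The reduction of $U<1$ to $U>1$ and the closed-form generation of candidate paths in \cite{li} do not depend on how the list is proved, and can be used with Theorem~\ref{thm} unchanged.

\end{document}
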